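# ON THE NUMBER OF ITERATIONS IN LEBESGUE TYPE INEQUALITIES FOR QUASIORTHOGONAL DICTIONARIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether quasiorthogonality of a dictionary in a real Hilbert space implies a Lebesgue type inequality for the Orthogonal Greedy Algorithm. For the class of linearly independent $\lambda$-quasiorthogonal dictionaries the answer is positive if and only if $\lambda\le4$. No restricted isometry or unconditionality is assumed. If $\lambda<9/4$, then $O(m)$ iterations give a near best $m$-term error. If $(1+3^{-1/2})^2<\lambda<4$, then the worst-case number of iterations is exponential in $m$. Its order remains open at $\lambda=4$ and for $9/4\le\lambda\le(1+3^{-1/2})^2=2.488\ldots$

## 1. INTRODUCTION

For an orthonormal basis, $m$ greedy steps produce a best $m$-term approximant. For a more general system one hopes for a Lebesgue type inequality
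$$\|f_n\|\le L\sigma_m(f),\tag{1.1}$$
which compares the residual after $n$ steps with the best $m$-term error, with $n$ and $L$ independent of $f$. We study a scale of dictionaries along which the required $n$ changes from linear in $m$ to exponential in $m$, and then becomes infinite.

Let $H$ be a real Hilbert space. A *dictionary* $\mathcal D$ is a set of unit vectors with dense span. We write $\Sigma_m$ for the set of combinations of at most $m$ elements of $\mathcal D$, and $\sigma_m(f):=\operatorname{dist}(f,\Sigma_m)$.

**Orthogonal Greedy Algorithm (OGA).** *Set $f_0:=f$ and $H_0:=\{0\}$. For $n\ge1$ choose $\varphi_n\in\mathcal D$ maximizing $|\langle f_{n-1},g\rangle|$ over $g\in\mathcal D$, and put*
$$H_n:=\operatorname{span}(\varphi_1,\dots,\varphi_n),\qquad f_n:=f-P_{H_n}f,$$
*where $P_{H_n}$ is the orthogonal projector.*

We assume that the maximizers exist and call a choice of them a *realization*. If a residual vanishes, the algorithm stops and all later residuals are zero.

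The following notion is due to Temlyakov [T1]. The depth was added by Donoho, Elad and Temlyakov [DET].

**Definition 1.** *A dictionary is $\lambda$-quasiorthogonal with depth $D$ if any $n\le D$ of its elements lie in a space $X=\operatorname{span}(\phi_1,\dots,\phi_J)$, with $\phi_j\in\mathcal D$ and $J\le\lambda n$, such that*
$$\max_j|\langle h,\phi_j\rangle|\ge(\lambda n)^{-1/2}\|h\|,\qquad h\in X.$$

In [DET] two conclusions about the OGA are drawn from smallness of the coherence $M:=\sup_{g\ne g'}|\langle g,g'\rangle|$. First, the dictionary is $(1+4\delta)$-quasiorthogonal with depth $\delta/M$ for $\delta\le1/7$, and $\lambda$-quasiorthogonality makes the OGA reproduce the rates $\sigma_m(f)\le m^{-r}$ with $r<1/(2\lambda)$, up to half the depth. Second, a separate argument gives (1.1) with $n=[m\log m]$ for $m\le0.05M^{-2/3}$. This leads to the question of the present paper.

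*Does quasiorthogonality itself imply a Lebesgue type inequality, and with how many iterations?*

Some linear independence has to be assumed. Proposition 2.2 below gives a $1$-quasiorthogonal dictionary for which a realization of the OGA never terminates on an element of $\Sigma_2$. Under independence, Definition 1 takes a simple form. Let $Q(\lambda,D)$ be the class of dictionaries such that
$$\sum_{j=1}^n|x_j|\le(\lambda n)^{1/2}\Big\|\sum_{j=1}^nx_jg_j\Big\|\tag{1.2}$$
for all $n\le D$, all distinct $g_j\in\mathcal D$ and all real $x_j$. By Lemma 2.1, this class contains every $\lambda$-quasiorthogonal dictionary with depth $D$ whose subsets of size at most $(1+\lambda)D$ are linearly independent. The class $Q(\lambda,\infty)$ consists exactly of the linearly independent $\lambda$-quasiorthogonal dictionaries. For finite $D$ redundant dictionaries are allowed.

Let us recall the later work on (1.1). After an improvement in [TZ], Livshitz [L] obtained $\|f_{2m}\|\le3\sigma_m(f)$ for $m\le1/(20M)$. Zhang [Z] obtained $n=O(m)$ under the restricted isometry property (see also [CDD]). Livshitz and Temlyakov [LT] use (1.2), under the name of a Nikol'skii type inequality, together with the unconditionality assumption
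$$\Big\|\sum_{j\le m}x_jg_j\Big\|\le U\Big\|\sum_{j\le D}x_jg_j\Big\|.\tag{1.3}$$
In a Hilbert space (1.3) alone gives $n=C(U)m$, provided $n+m\le D$ (see [T2, Corollary 2.1]). An $\ell_1$ version of (1.3) gives $n=O(m\log m)$ [T2].

Each of these hypotheses keeps an element of $\mathcal D$ at a fixed distance from the span of $D-1$ others. Inequality (1.2) allows that distance to be of order $D^{-1/2}$, even for $\lambda$ arbitrarily close to $1$ (see Remark 2.1). We show that (1.2) is sufficient by itself when its constant is small enough. The four theorems below hold for every realization of the OGA.

**Theorem 1.** *Let $1\le\lambda<9/4$ and $\varepsilon>0$. There is an integer $C=C(\lambda,\varepsilon)$ such that for all $m\ge1$, $\mathcal D\in Q(\lambda,Cm)$ and $f\in H$*
$$\|f_{Cm}\|\le(1+\varepsilon)\sigma_m(f).$$

For these dictionaries the OGA therefore reproduces every rate $m^{-r}$ within the depth, and the restriction $r<1/(2\lambda)$ disappears.

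**Theorem 2.** *Let $1\le\lambda\le4$, $\varepsilon>0$ and $m\ge1$. There is $n=n(m,\lambda,\varepsilon)$ such that for all $\mathcal D\in Q(\lambda,n)$ and $f\in H$*
$$\|f_n\|\le(1+\varepsilon)\sigma_m(f).$$
*If $\lambda<4$, one can take $n\le C(\lambda,\varepsilon)^m$.*

The number $4$ cannot be increased.

**Theorem 3.** *For every $\lambda>4$ there are $\mathcal D\in Q(\lambda,\infty)$, $m\ge1$, $f\in\Sigma_m$ and $c>0$ such that $\|f_n\|\ge cn^{-1/2}$ for all $n\ge1$.*

The exponential bound is also necessary on most of the interval $(9/4,4)$. Denote $\lambda_*:=(1+3^{-1/2})^2$.

**Theorem 4.** *For every $\lambda>\lambda_*$ there are $\mathcal D\in Q(\lambda,\infty)$ and $c>0$ with the following property. For each sufficiently large $m$ there is $f\in\Sigma_m$ such that $f_n\ne0$ for all $n\le e^{cm}$.*

**Corollary 1.** *Let $n_\lambda(m)$ be the least $n$ such that $\|f_n\|\le2\sigma_m(f)$ for all linearly independent $\lambda$-quasiorthogonal dictionaries, all $f$ and all realizations. Then $n_\lambda(m)$ is finite for every $m$ if and only if $\lambda\le4$. As $m\to\infty$,*
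$$n_\lambda(m)\asymp m\quad(1\le\lambda<9/4),\qquad \log n_\lambda(m)\asymp m\quad(\lambda_*<\lambda<4).$$

We do not know the order of $n_\lambda(m)$ for $9/4\le\lambda\le\lambda_*$ or for $\lambda=4$.

Three ingredients of the proofs come from earlier work. Lemma 2.2 applies Maurey's empirical method in the manner of Oliveira [O] and of Lecué and Mendelson [LM], who start from an $\ell_2$ lower bound on sparse combinations. Lemma 2.3 is a form of the usual estimate for the OGA from [DT] and [BCDD]. The example in Theorem 3 is built by violating Tropp's exact recovery condition [Tr] with infinitely many elements. The main new steps are the choice of signs in Lemma 2.4 and the construction for Theorem 4.

## 2. PROOFS

We first relate Definition 1 to (1.2).

**Lemma 2.1.** *Every $\mathcal D\in Q(\lambda,D)$ is $\lambda$-quasiorthogonal with depth $D$. The converse holds if all finite subsets of $\mathcal D$ of size at most $(1+\lambda)D$ are linearly independent.*

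*Proof.* For $h=\sum x_jg_j$ we have $\|h\|^2\le\sum|x_j|\cdot\max|\langle h,g_j\rangle|$. Thus (1.2) gives Definition 1 with $\phi_j=g_j$.

Conversely, independence forces each $g_j$ to be one of the $\phi_i$. Take $y\in X$ with $\langle y,g_j\rangle=\operatorname{sign}x_j$ that is orthogonal to the remaining $\phi_i$. Then $\|y\|\le(\lambda n)^{1/2}$ and $\sum|x_j|=\langle y,h\rangle$. $\square$

On a small part of the coefficients, the constant $\lambda^{1/2}$ in (1.2) can be reduced almost by one.

**Lemma 2.2.** *Let $\mathcal D\in Q(\lambda,D)$ and $h=\sum_{g\in\Omega}x_gg$, where $S\subset\Omega\subset\mathcal D$, $\#S\le m$ and $\#\Omega\le n\le D$. For every $\vartheta>\lambda^{1/2}-1$ there is $B=B(\lambda,\vartheta)$ such that*
$$\sum_{g\in S}|x_g|\le\vartheta n^{1/2}\|h\|\qquad\text{if } n\ge Bm.\tag{2.1}$$
*For $\lambda=4$, (2.1) also holds with some $\vartheta=\vartheta(m)<1$ and $B=B(m)$.*

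*Proof.* Put $a:=\sum_S|x_g|$, $b:=\sum_{\Omega\setminus S}|x_g|$ and $h':=\sum_{\Omega\setminus S}x_gg$. If $b>0$, let $Z_1,\dots,Z_N$ be independent random vectors, each equal to $b\operatorname{sign}(x_g)g$ with probability $|x_g|/b$, $g\in\Omega\setminus S$.

The element $h-h'+N^{-1}\sum Z_i$ involves at most $N+m$ elements of $\Omega$, and the absolute values of its coefficients sum to $a+b$. We apply (1.2), square, and take the expectation:
$$(a+b)^2\le\lambda(N+m)\Big(\|h\|^2+\frac{b^2-\|h'\|^2}{N}\Big).\tag{2.2}$$
For $b=0$ this follows directly from (1.2).

Let $\beta:=(\lambda(1+m/N))^{1/2}$. By (2.2), $a+b\le\beta(N^{1/2}\|h\|+b)$, that is,
$$\beta a\le(\beta-1)(a+b)+\beta N^{1/2}\|h\|.$$
Since $a+b\le\beta n^{1/2}\|h\|$ by (1.2), we get
$$a\le\big((\beta-1)n^{1/2}+N^{1/2}\big)\|h\|.$$
Choosing $N/m$ and then $B$ large proves (2.1).

Suppose the last assertion fails for some $m$. Then there is a sequence of examples with $a=1$, $n\to\infty$ and $\limsup n^{1/2}\|h\|\le1$. By (1.2) we have $\limsup b\le1$ and $\|h'\|\ge(4m)^{-1/2}-\|h\|$. We pass to the limit in (2.2) along a subsequence and then let $N\to\infty$. This gives $(1+b)^2\le4b^2-1/m$ for some $b\in[0,1]$, which is impossible. $\square$

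Fix $f$, a realization of the OGA, and $f^*=\sum_{g\in S}c_gg$ with $\#S\le m$ and all $c_g\ne0$. Denote
$$\sigma:=\|f-f^*\|,\qquad S_t:=S\setminus\{\varphi_1,\dots,\varphi_t\},$$
$$a_t:=\sum_{g\in S_t}|c_g|,\qquad\delta_t:=\operatorname{dist}(f^*,H_t).$$

**Lemma 2.3.** *If $\|f_t\|>\sigma$, then $a_t>0$ and*
$$(\|f_t\|-\sigma)^{-2}\ge\sum_{0\le u<t}a_u^{-2}.$$

*Proof.* If $a_t=0$, then $f^*\in H_t$ and $\|f_t\|\le\sigma$. For $u<t$ put $d:=|\langle f_u,\varphi_{u+1}\rangle|$. We have
$$\|f_u\|^2=\langle f_u,f\rangle\le a_ud+\sigma\|f_u\|,\qquad\|f_{u+1}\|^2\le\|f_u\|^2-d^2.$$
Therefore
$$\|f_{u+1}\|^{-2}-\|f_u\|^{-2}\ge d^2\|f_u\|^{-4}\ge a_u^{-2}(1-\sigma/\|f_t\|)^2.$$
It remains to sum over $u$. $\square$

The next lemma collects in one vector the contributions of all the steps at which an element of $S$ is selected.

**Lemma 2.4.** *Suppose that $f_n\ne0$, $a_n>0$, and the set $\Omega:=S\cup\{\varphi_1,\dots,\varphi_n\}$ is linearly independent. There is $y\in\operatorname{span}\Omega$, orthogonal to $\Omega\setminus S$, such that $|\langle y,g\rangle|=1$ for $g\in S$ and*
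$$4\|y\|^2\ge\sum_{t=0}^{n-1}\frac{a_t^2-a_{t+1}^2}{\delta_t^2}+\frac{a_n^2}{\delta_n^2}.$$

*Proof.* Changing signs of elements, we may assume $c_g>0$. Put $f_t^*:=\sum_{S_t}c_gg$, so that $\operatorname{dist}(f_t^*,H_t)=\delta_t>0$. We choose the numbers $\xi_t=\langle y,\varphi_t\rangle$ one after another.

Given $\xi_1,\dots,\xi_t$, define
$$\Pi_t(z):=\min\{\|v\|^2:\ \langle v,\varphi_u\rangle=\xi_u\ (u\le t),\ \langle v,f_t^*\rangle=z\}.$$
This is a quadratic polynomial in $z$ with leading coefficient $\delta_t^{-2}$. Hence $M_t(z):=\max(\Pi_t(z),\Pi_t(-z))$ satisfies
$$M_t(z')-M_t(z)\ge\delta_t^{-2}(z'^2-z^2),\qquad z'\ge z\ge0.\tag{2.3}$$

For $t<n$ put $z_t:=a_t-a_{t+1}/2$ and choose $\kappa=\pm1$ with $\Pi_t(\kappa z_t)=M_t(z_t)$. Set $\xi_{t+1}:=\kappa$ if $\varphi_{t+1}\in S$, and $\xi_{t+1}:=0$ otherwise. In both cases the equalities $\langle v,\varphi_{t+1}\rangle=\xi_{t+1}$ and $\langle v,f_{t+1}^*\rangle=\kappa a_{t+1}/2$ imply $\langle v,f_t^*\rangle=\kappa z_t$. Also,
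$$z_t^2-\frac{a_t^2}4=\frac{a_t^2-a_{t+1}^2}{4}+\frac{(a_t-a_{t+1})^2}{2}.$$
Thus (2.3) gives
$$M_{t+1}(a_{t+1}/2)\ge M_t(z_t)\ge M_t(a_t/2)+\frac{a_t^2-a_{t+1}^2}{4\delta_t^2}.$$

Finally, choose $\kappa=\pm1$ with $\Pi_n(\kappa a_n)=M_n(a_n)$ and prescribe $\langle y,g\rangle=\kappa$ for all $g\in S_n$. The resulting $y\in\operatorname{span}\Omega$ satisfies
$$\|y\|^2\ge M_n(a_n)\ge M_n(a_n/2)+\frac{a_n^2}{4\delta_n^2}.$$
We add these inequalities and use $M_0\ge0$. $\square$

**Proof of Theorems 1 and 2.** We first find $L>1$ and $n_0\ge m$, depending only on $\lambda$ and $m$, such that
$$\|f_{n_0}\|\le L\sigma\qquad\text{for }\mathcal D\in Q(\lambda,2n_0).\tag{2.4}$$
Suppose (2.4) fails, and put $\ell:=(L-1)/(L+1)$. For $t\le n_0$ we have $\delta_t\le\|f_t\|+\sigma\le(\|f_t\|-\sigma)/\ell$. By Lemma 2.3,
$$\delta_t^{-2}\ge\ell^2\sum_{u<t}a_u^{-2}.\tag{2.5}$$

Let $\lambda<9/4$. Take $\vartheta<1/2$ and $B$ from Lemma 2.2, and set $n_0:=Km$ with an integer $K\ge\max(B,2)$. Let $y=\sum_\Omega x_gg$ be given by Lemma 2.4 with $n=n_0$. Substituting (2.5) and changing the order of summation, we obtain
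$$4\|y\|^2\ge\ell^2\sum_{u<n_0}\frac{a_{u+1}^2}{a_u^2}\ge\ell^2(K-1)m,$$
because $a_{u+1}\ne a_u$ for at most $m$ indices. On the other hand, (2.1) gives
$$\|y\|^2=\sum_{g\in\Omega}x_g\langle y,g\rangle\le\sum_{g\in S}|x_g|\le\vartheta((K+1)m)^{1/2}\|y\|.$$
Hence $\ell^2(K-1)\le4\vartheta^2(K+1)$. This is false for large $K$ and $L$ depending only on $\lambda$.

Now let $\lambda\le4$. Take $\vartheta<1$ and $B$ from Lemma 2.2, and set $n_0:=mK^{m+1}$ with an integer $K\ge\max(B,2)$. The sequence $a_t$ has a constant value $a>0$ on at least one of the $m+1$ intervals $[T,KT]$, where $T=mK^i$, $0\le i\le m$. Apply (2.1) to $f^*-P_{H_{KT}}f^*$, and then use (2.5):
$$a\le\vartheta((K+1)T)^{1/2}\delta_{KT}\le\frac{\vartheta}{\ell}\Big(\frac{K+1}{K-1}\Big)^{1/2}a.$$
This is false for large $K$ and $L$. They depend only on $\lambda$ if $\lambda<4$, and only on $m$ if $\lambda=4$. Thus (2.4) is proved in both cases.

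It remains to reduce the constant. Let $n>n_0$ and $\|f_n\|>\sigma$. By (1.2) and (2.4),
$$a_{n_0}\le(8n_0)^{1/2}\delta_{n_0}\le(8n_0)^{1/2}(L+1)\sigma.$$
Lemma 2.3 gives $\|f_n\|\le\sigma+a_{n_0}(n-n_0)^{-1/2}$. So $\|f_n\|\le(1+\varepsilon)\sigma$ for
$$n:=n_0\big(1+\lceil8(L+1)^2\varepsilon^{-2}\rceil\big)\ge2n_0.$$
Taking the infimum over $f^*\in\Sigma_m$ completes the proof. $\square$

We now turn to the lower estimates. In each example $H$ is the closed span of the dictionary.

**Lemma 2.5.** *Let $\Psi\cup\{e_g\}$ be an orthonormal system. Suppose $\mathcal D$ consists of the elements of $\Psi$ and of unit vectors*
$$g=\rho_ge_g+\sum_{\psi\in\Psi}w_{g,\psi}\psi+v_g,$$
*each with its own $e_g$. Assume that every $v_g$ is orthogonal to the whole system, $\rho_g\ge\rho>0$, and $\sum_\psi|w_{g,\psi}|\le\theta$. Then $\mathcal D\in Q((1+\theta)^2\rho^{-2},\infty)$.*

*Proof.* Let $h=\sum x_gg+\sum y_\psi\psi$, with $n_1$ and $n_2$ terms respectively. Let $h_1$ and $h_2$ be the projections of $h$ onto the closed spans of $\{e_g\}$ and $\Psi$. Then
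$$\sum|x_g|\le\rho^{-1}n_1^{1/2}\|h_1\|,\qquad\sum|y_\psi|\le\theta\sum|x_g|+n_2^{1/2}\|h_2\|.$$
The Cauchy inequality now gives (1.2). $\square$

**Proof of Theorem 3.** Choose $\theta>1$ and $m$ so that $\rho^2:=1-\theta^2/m>0$ and $(1+\theta)^2\rho^{-2}\le\lambda$. Let $\Psi=\{\psi_1,\dots,\psi_m\}$ and
$$f:=m^{-1}\sum\psi_i,\qquad g_j:=\rho e_j+\theta f,\quad j\ge1.$$
Lemma 2.5 applies to $\mathcal D:=\Psi\cup\{g_j\}$. The component of $f$ orthogonal to $g_1,\dots,g_n$ is
$$\alpha_n\Big(f-\frac{\theta}{m\rho}\sum_{j\le n}e_j\Big),\qquad\alpha_n:=\Big(1+\frac{n\theta^2}{m\rho^2}\Big)^{-1}.$$
Its inner product with each $\psi_i$ is $\alpha_n/m$, and with each remaining $g_j$ it is $\theta\alpha_n/m$. By symmetry and induction, the OGA selects only elements $g_j$, and $\|f_n\|^2=\alpha_n/m$. $\square$

**Remark 2.1.** With $m=1$ and $0<\theta<1$, the same dictionary belongs to $Q((1+\theta)/(1-\theta),\infty)$. The distance from $\psi_1$ to the span of $g_1,\dots,g_n$ is $\alpha_n^{1/2}$, so the constant in (1.3) is at least $\theta(D-1)^{1/2}$. Theorem 1 still applies if $\theta<5/13$.

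The proof of Theorem 4 starts from a finite-dimensional model.

**Proposition 2.1.** *For every $0<R<3$ there are linearly independent vectors*
$$(v_0,\dots,v_{2k})=(b_0,u_0,\dots,b_{k-1},u_{k-1},u_k)$$
*and positive numbers $\nu$, $c_j$, $I_j$ $(0\le j\le k)$ with the following properties. Let $F_t$ be the component of $F:=\sum c_ju_j$ orthogonal to $v_0,\dots,v_{t-1}$, and let $d_t:=\langle F_t,v_t\rangle$. Then*

(a) *$d_t>0$, and $|\langle F_t,v_p\rangle|<d_t$ for $p>t$;*

(b) *$\|F_{2i}\|^2-\|F_{2i+1}\|^2>\nu d_{2i}d_{2i+1}$ for $i<k$;*

(c) *$\|\sum x_ib_i+\sum\alpha_ju_j\|^2\ge\sum x_i^2/\nu+\sum\alpha_j^2/I_j$ for all real $x_i,\alpha_j$;*

(d) *$k\nu>R\sum I_j$.*

*Proof.* Choose $\kappa\in(0,1/2)$ with $A:=3-2\kappa>(1+\kappa)R$. For $q\in(1/2,1)$ denote
$$\omega:=q-\kappa,\qquad\mu:=1-\omega,\qquad\beta:=\frac{1-q}{1+q},\qquad\nu_0:=\frac{1-q^2}{q^2}.$$
Note that $\nu_0>4\beta$. Fix $q$ so close to $1$ that
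$$\kappa(1+\kappa-\omega^2)>A\mu^2,\qquad\kappa>12\beta(1+\kappa).\tag{2.6}$$
This is possible, since at $q=1$ the first inequality reads $3-\kappa>A$. Put $I_j:=\nu_0/A$ for $j<k$ and $I_k:=\nu_0/(A\beta)$. Fix $k$ so large that (d) holds with $\nu_0/(1+\kappa)$ in place of $\nu$. Let $c_j:=(1-q)q^j$ for $j<k$ and $c_k:=q^k$.

We define the vectors by prescribing their inner products with the residuals. Let $\delta>0$ be small. For $p<t\le2k+1$ put $\Gamma_t(v_p):=0$. The other values are
$$\Gamma_{2i}(u_j):=q^i\quad(j\ge i),\qquad\Gamma_{2i}(b_l):=q^i(1+\kappa\omega^{l-i})\quad(l\ge i),$$
and, for $i<k$,
$$\Gamma_{2i+1}(u_i):=(1+\delta)q^{i+2},\qquad\Gamma_{2i+1}(v_p):=q^{i+2}\quad(p>2i+1).$$
The numbers $E_t:=\sum c_j\Gamma_t(u_j)$ are
$$E_{2i}=q^{2i},\qquad E_{2i+1}=q^{2i+2}(1+\delta(1-q))\quad(i<k),\qquad E_{2k+1}=0.$$
They decrease strictly. With orthonormal $h_0,\dots,h_{2k}$ we set
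$$v_p:=\sum_{t=0}^{2k}\frac{\Gamma_t(v_p)-\Gamma_{t+1}(v_p)}{(E_t-E_{t+1})^{1/2}}\,h_t.$$
This system is triangular with nonzero diagonal, and $F=\sum(E_t-E_{t+1})^{1/2}h_t$. Hence $\|F_t\|^2=E_t$ and $\langle F_t,v_p\rangle=\Gamma_t(v_p)$. This proves (a).

For $G=\sum x_ib_i+\sum\alpha_ju_j$ we have
$$\|G\|^2=\sum_{t=0}^{2k}\frac{\langle F_t-F_{t+1},G\rangle^2}{E_t-E_{t+1}}.\tag{2.7}$$
Denote
$$Y_i:=\sum_{l\ge i}\omega^{l-i}x_l,\qquad U_i:=\sum_{j\ge i}\alpha_j+\sum_{l\ge i}x_l+\kappa Y_i,\qquad\zeta_i:=x_i+\kappa Y_i,$$
so that $Y_k=0$ and $U_k=\alpha_k$. Then $\langle F_{2i},G\rangle=q^iU_i$, and $\langle F_{2i+1},G\rangle\to q^{i+2}(U_i-\zeta_i)$ as $\delta\to0$.

The denominators in (2.7) with odd $t$ tend to zero. We first consider coefficient vectors for which the limits of the corresponding numerators vanish:
$$U_{i+1}=q(U_i-\zeta_i),\qquad i<k.\tag{2.8}$$
We shall use twice the identity
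$$(a-qb)^2-(qa-b)^2=(1-q^2)(a^2-b^2).\tag{2.9}$$
By (2.8) and (2.9), the sum of the terms in (2.7) with even $t$ tends to
$$\mathcal Q:=\sum_{i<k}\frac{(U_i-qU_{i+1})^2}{1-q^2}+U_k^2=U_0^2+\frac1{\nu_0}\sum_{i<k}\zeta_i^2.$$
Since $x_i=Y_i-\omega Y_{i+1}$, we have
$$\zeta_i^2-(1+\kappa)x_i^2=\kappa(1+\kappa)Y_i^2-\kappa\omega^2Y_{i+1}^2.$$

Next, (2.8) gives $\alpha_i=(1/q-1)U_{i+1}+\kappa Y_{i+1}$ for $i<k$. Put $V_i:=U_i-(1+\kappa)Y_i$. Then $V_i=U_{i+1}/q-\omega Y_{i+1}$ for $i<k$, and therefore
$$(1-q)V_i=\alpha_i-q\mu Y_{i+1},\qquad(1-q)V_{i+1}=q\alpha_i-\mu Y_{i+1}.$$
By (2.9), $\beta(V_i^2-V_{i+1}^2)=\alpha_i^2-\mu^2Y_{i+1}^2$. Summing and using $V_k=\alpha_k$, we get
$$\sum_{i<k}\alpha_i^2+\beta\alpha_k^2=\beta V_0^2+\mu^2\sum_{i\ge1}Y_i^2.$$
Together these identities give
$$\begin{aligned}\nu_0\Big(\mathcal Q-\frac{1+\kappa}{\nu_0}\sum x_i^2-\sum\frac{\alpha_j^2}{I_j}\Big)={}&\nu_0U_0^2+\kappa(1+\kappa)Y_0^2-A\beta V_0^2\\&+\big(\kappa(1+\kappa-\omega^2)-A\mu^2\big)\sum_{i\ge1}Y_i^2.\end{aligned}$$
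We have $AV_0^2\le4U_0^2+12(1+\kappa)^2Y_0^2$. By (2.6) and $\nu_0>4\beta$, the right side is positive unless $U_0$ and all $Y_i$ vanish. Under (2.8) that happens only for $(x,\alpha)=0$.

We can therefore fix $\nu<\nu_0/(1+\kappa)$ such that (d) holds and
$$\mathcal Q>\sum x_i^2/\nu+\sum\alpha_j^2/I_j\tag{2.10}$$
for all nonzero solutions of (2.8).

Suppose (c) fails for a sequence $\delta\to0$. Normalize the violating coefficient vectors and take a limit point. The sums (2.7) stay bounded, so the limit point satisfies (2.8). Dropping the odd terms, we see that it violates (2.10). Hence (c) holds for small $\delta$.

Finally, (b) holds for small $\delta$, because $(E_{2i}-E_{2i+1})/(d_{2i}d_{2i+1})\to\nu_0/(1+\kappa)$. $\square$

**Proof of Theorem 4.** Fix $\theta$ with $3^{-1/2}<\theta<\lambda^{1/2}-1$, and apply Proposition 2.1 with $R=\theta^{-2}$. By (d),
$$\gamma:=\frac{\theta^2k\nu}{\sum I_j}>1.$$
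The dictionary will consist of generations whose sizes grow like $\gamma^s$. Each new generation will add a fixed number of terms to $f$, and the OGA will have to select all of its elements.

*Step 1. A family of linear systems.* By (c) there are vectors $b_i',u_j'$ in a Euclidean space such that
$$\|G\|^2=\|G'\|^2+\sum x_i^2/\nu+\sum\alpha_j^2/I_j,$$
where $G:=\sum x_ib_i+\sum\alpha_ju_j$ and $G':=\sum x_ib_i'+\sum\alpha_ju_j'$. We call
$$\eta_i:=\langle G',b_i'\rangle=\langle G,b_i\rangle-\frac{x_i}\nu,\qquad\xi_j:=\langle G',u_j'\rangle+\frac{\alpha_j}{I_j}=\langle G,u_j\rangle$$
the *scores* of $b_i$ and $u_j$. For $0\le t\le2k$ consider the following system in $(x,\alpha)$:
$$x_i+\nu_i\eta_i=0\ \text{ for all }i;\qquad\xi_j=0\ \text{ if }u_j\text{ precedes }v_t,\quad\alpha_j=c_j\ \text{ otherwise}.\tag{2.11}$$
Here $\nu_i=\nu$ if $b_i$ precedes $v_t$, $\nu_i=0$ if $b_i$ follows $v_t$, and $\nu_i\in[0,\nu]$ is arbitrary if $b_i=v_t$.

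A solution of the homogeneous system satisfies
$$\|G'\|^2+\sum\alpha_j^2/I_j=\sum x_i\eta_i+\sum\alpha_j\xi_j=-\sum\nu_i\eta_i^2,$$
so it is zero. Thus (2.11) is a compact family of invertible systems.

There are $d>0$ and $\chi\in(0,1)$ such that every solution has the following property:

(∗) *the score of $v_t$ is at least $d$, and the score of every later vector is at most $\chi$ times as large in absolute value.*

Indeed, if $v_t$ is one of the $u_j$, the solution is $G=F_t$, and (a) applies. Let $v_t=b_i$. Then $G=(1-p)F_t+pF_{t+1}$ satisfies all equations except possibly $x_i+\nu_i\eta_i=0$. For this $G$,
$$x_i=-pX,\qquad\eta_i=(1-p)d_t+pX/\nu,\qquad X:=(\|F_t\|^2-\|F_{t+1}\|^2)/d_t.$$
The expression $x_i+\nu_i\eta_i$ is nonnegative at $p=0$ and nonpositive at $p=1$. So the solution corresponds to some $p\in[0,1]$. A later vector $v$ has score $\langle G,v\rangle$. By (a) and (b),
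$$|\langle F_t,v\rangle|<d_t,\qquad|\langle F_{t+1},v\rangle|\le d_{t+1}<X/\nu.$$
These finitely many strict inequalities give (∗).

*Step 2. The dictionary.* Fix an integer $P$ so large that $\rho^2:=1-\theta^2/P$ is positive and
$$(1+\theta)^2\rho^{-2}<\lambda,\qquad2\theta P^{-1/2}\rho^{-2}<1-\chi.\tag{2.12}$$
Let $N_s:=\gamma^sN_0$. Below, $o(1)$ refers to $N_0\to\infty$ and is uniform in $s$ and in the sets $\Lambda$ of Step 3.

For each $s\ge1$ take orthonormal vectors $\psi_{s,j,l}$, $0\le j\le k$, $1\le l\le P$, and an isometric copy $\{b'_{s,i},u'_{s,j}\}$ of the system $\{b_i',u_j'\}$. All these families are placed in mutually orthogonal subspaces. Put $b'_{0,i}:=0$ and
$$w_{s,j}:=\frac1P\sum_l\psi_{s,j,l},\qquad z_{s,j}:=\theta\big(N_s^{-1/2}u'_{s,j}-w_{s,j}\big).$$
For each $s\ge0$, $i<k$, $j\le k$ and each sign, take $\lceil\rho^2I_jN_{s+1}/(2k\theta^2)\rceil$ elements
$$g=\rho_ge_g+N_s^{-1/2}b'_{s,i}\pm z_{s+1,j}.\tag{2.13}$$
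Here the $e_g$ are orthonormal and orthogonal to all previous vectors, and $\rho_g>0$ is determined by $\|g\|=1$. Thus $\rho_g=\rho+o(1)$.

Let $\mathcal D$ consist of all $\psi_{s,j,l}$ and all elements (2.13). By Lemma 2.5 and (2.12), $\mathcal D\in Q(\lambda,\infty)$ for large $N_0$.

We call $s$ the *generation* of an element. In (2.13) we call $i$ its *group* and $j$ its *type*. The multiplicities were chosen so that, for $s\ge1$,
$$\frac1{N_s}\sum_{\substack{\text{generation }s\\\text{group }i}}\rho_g^{-2}=\nu+o(1),\qquad\tilde I_j:=\frac{\theta^2}{N_s}\sum_{\substack{\text{generation }s-1\\\text{type }j}}\rho_g^{-2}=I_j+o(1).\tag{2.14}$$
Elements (2.13) with the same $s$, the same $j$ and, if $s\ge1$, the same $i$ form a *class*. The number $\rho_g$ is constant on each class.

We divide $\mathcal D$ into ordered *blocks*, with earlier generations first. Generation $0$ is a single block. Generation $s\ge1$ has $2k+1$ blocks, ordered like $v_0,\dots,v_{2k}$. Group $i$ corresponds to $b_i$, and $\{\psi_{s,j,l}\}_{l=1}^P$ corresponds to $u_j$. Finally, put
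$$f^{(0)}:=\sum_{\text{generation }0}\rho_g^{-2}g=\sum_{\text{generation }0}\rho_g^{-1}e_g,\qquad f^{(s)}:=\sum_jc_jw_{s,j}\quad(s\ge1).$$

*Step 3. One greedy step.* Call a finite set $\Lambda\subset\mathcal D$ *regular* if the following two conditions hold.

- It is the union of all blocks preceding some block, called *current*, and a proper subset of the current block.
- It contains equally many elements of the two signs from every class, except possibly one class, where the numbers differ by one.

Let $\Lambda$ be regular, with current block in generation $s$. Let $r$ be the component of $f^{(s)}$ orthogonal to $\Lambda$. We prove that, for large $N_0$,

(∗∗) *$r\ne0$, and $\Lambda\cup\{g\}$ is regular for every $g\in\mathcal D$ maximizing $|\langle r,g\rangle|$.*

In each class, match the elements of $\Lambda$ into pairs $g,g'$ with signs $+,-$. Replace each pair, of generation $s'$, by its sum and difference
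$$\rho_g(e_g+e_{g'})+2N_{s'}^{-1/2}b'_{s',i},\qquad\rho_g(e_g-e_{g'})+2z_{s'+1,j}.$$
At most one element $g_*$ is left unmatched, and it belongs to the current block. Let $i_*$, $j_*$ and $\kappa_*$ be its group, type and sign. Let $\tilde z$ be the component of $\kappa_*z_{s+1,j_*}$ orthogonal to the differences of generation $s$. Without changing $\operatorname{span}\Lambda$, we replace $g_*$ by
$$\tilde g:=\rho_{g_*}e_{g_*}+N_s^{-1/2}b'_{s,i_*}+\tilde z,$$
and we put $\rho_*^2:=\rho_{g_*}^2+\|\tilde z\|^2$. If there is no unmatched element, all terms containing $\tilde g$ or $\tilde z$ are omitted below.

Let $W$ be spanned by the differences of generation $s-1$, the sums of generation $s$, the vectors $\psi_{s,j,l}\in\Lambda$, and $\tilde g$. The other spanning vectors of $\operatorname{span}\Lambda$ are orthogonal to $W$ and to $f^{(s)}$. Hence $r$ is the shortest vector in $f^{(s)}+W$.

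Suppose first that $s\ge1$, and write $N:=N_s$. For a vector of $f^{(s)}+W$, let $\alpha_j$ be $2\theta$ times the total coefficient of the differences of type $j$. Let $x_i$ be twice the total coefficient of the sums in group $i$, plus the coefficient of $\tilde g$ if $i=i_*$. The vector then splits into three orthogonal parts:

- $\sum(c_j-\alpha_j)w_{s,j}$ plus a combination of the $\psi_{s,j,l}\in\Lambda$;
- a copy of $N^{-1/2}G'$;
- a combination of the mutually orthogonal vectors $\rho_g(e_g\pm e_{g'})$ and $\rho_{g_*}e_{g_*}+\tilde z$.

We minimize first with $(x,\alpha)$ fixed, using the Cauchy inequality in the third part. This gives
$$N\|r\|^2=\min_{x,\alpha}\Big\{\frac N{P^2}\sum_jl_j(c_j-\alpha_j)^2+\|G'\|^2+\sum_j\frac{\alpha_j^2}{\tilde I_j}+\sum_i\frac{x_i^2}{\tilde\nu_i}\Big\}.$$
Here $l_j$ is the number of $\psi_{s,j,l}$ outside $\Lambda$. The number $N\tilde\nu_i$ is the sum of $\rho_g^{-2}$ over the elements of $\Lambda$ in group $i$ of generation $s$, with $\rho_*$ in place of $\rho_{g_*}$. If $\tilde\nu_i=0$, then $x_i=0$ and the corresponding term is absent.

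The minimizer satisfies
$$x_i+\tilde\nu_i\eta_i=0,\qquad\frac{Nl_j}{P^2}(c_j-\alpha_j)=\tilde\xi_j:=\langle G',u_j'\rangle+\frac{\alpha_j}{\tilde I_j}.\tag{2.15}$$
The optimal coefficient of $\tilde g$ is $x_{i_*}/(N\tilde\nu_{i_*}\rho_*^2)=-\eta_{i_*}/(N\rho_*^2)$. Consequently, for elements outside $\Lambda$,
$$\begin{aligned}N\langle r,\psi_{s,j,l}\rangle&=(P/l_j)\,\tilde\xi_j,\\N\langle r,g\rangle&=\eta_i\mp\eta_{i_*}\rho_*^{-2}\langle\tilde z,z_{s+1,j}\rangle&&\text{for }g\text{ as in (2.13)},\\N|\langle r,g\rangle|&\le|\eta_{i_*}|\rho_*^{-2}\|\tilde z\|&&\text{for }g\text{ in later generations}.\end{aligned}\tag{2.16}$$

For $l_j\ge1$, the second equation in (2.15) reads $\alpha_j+P^2\tilde\xi_j/(Nl_j)=c_j$. For $l_j=0$ it reads $\tilde\xi_j=0$. By (2.14), the coefficients of (2.15) are thus within $o(1)$ of those of a system (2.11) in which $v_t$ corresponds to the current block. By compactness, $\eta_i$ and $\tilde\xi_j$ are within $o(1)$ of the scores for that system.

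The factor $P/l_j$ in (2.16) is at least $1$ for the current block and equals $1$ for later blocks. The terms with $\tilde z$ occur only when the current block is group $i_*$. Their absolute values are at most $(\theta P^{-1/2}\rho^{-2}+o(1))\eta_{i_*}$. It follows from (∗) and (2.12) that $r\ne0$ and that every maximizer lies in the current block, outside $\Lambda$.

For $s=0$ we have directly
$$r=\sum\rho_g^{-1}e_g-\rho_*^{-2}\tilde g,$$
where the sum runs over the elements of generation $0$ that are not in matched pairs. The last two lines of (2.16) then hold with $N$ and all $\eta_i$ replaced by $1$, and the same conclusion follows.

If there is no unmatched element, (∗∗) is proved. Otherwise we must show that the maximizer is a partner for $g_*$. Put $y_j:=\kappa_*\langle\tilde z,z_{s+1,j}\rangle$, and write
$$\kappa_*\tilde z=z_{s+1,j_*}-\sum t_g\big(\rho_g(e_g-e_{g'})+2z_{s+1,j(g)}\big),$$
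where the sum runs over the matched pairs of generation $s$ and $j(g)$ is the type. Orthogonality to each difference gives $t_g=\rho_g^{-2}y_{j(g)}$. Therefore
$$(Z^{-1}+\Delta)y=\mathbf 1_{j_*},$$
where $Z$ is the Gram matrix of the $z_{s+1,j}$, the matrix $\Delta$ is diagonal and nonnegative, and $\mathbf 1_{j_*}$ is a coordinate vector.

Since $Z=\theta^2P^{-1}\mathrm{Id}+o(1)$, the matrix $Z^{-1}+\Delta$ is strictly diagonally dominant. Its row with index $j\ne j_*$ shows that $|y_j|$ cannot be maximal. Hence
$$y_{j_*}=\|\tilde z\|^2>|y_j|,\qquad j\ne j_*.$$
By (2.16), the maximizers are exactly the unselected elements of the class of $g_*$ with sign $-\kappa_*$. Such elements exist, because the whole class has equally many elements of each sign. This proves (∗∗), and we now fix $N_0$.

*Step 4. The sparse element.* For $J\ge1$ and small $\tau>0$ put
$$f:=\sum_{s=0}^J\tau^sf^{(s)}.$$
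Let $\Lambda$ be regular, with current block in generation $s\le J$. Then $f^{(s')}\in\operatorname{span}\Lambda$ for $s'<s$. So the component of $f$ orthogonal to $\Lambda$ is $\tau^s(r+O(\tau))$.

Both this component and $r$ are orthogonal to all generations after $J+1$. Only finitely many sets $\Lambda$ and finitely many inner products are therefore involved. For small $\tau$ all these components are nonzero, and their maximizers are among those of the corresponding $r$.

The empty set is regular. By (∗∗), every realization of the OGA passes through regular sets, and its residual is nonzero until it has selected all of generations $0,\dots,J$. This takes at least $c_1\gamma^J$ steps, with $c_1>0$ independent of $J$.

On the other hand, $f$ has at most $m_0+J(k+1)P$ terms, where $m_0$ is the size of generation $0$. Given a large $m$, we take the largest $J$ for which this number does not exceed $m$. $\square$

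Corollary 1 follows from Theorems 1–4, Lemma 2.1, and the bound $n_\lambda(m)\ge m$ given by an orthonormal basis. We conclude by showing that the independence assumption cannot be dropped.

**Proposition 2.2.** *There are a $1$-quasiorthogonal dictionary of infinite depth, an element $f\in\Sigma_2$, and a realization of the OGA with $f_n\ne0$ for all $n$.*

*Proof.* Let $h_0,h_1,\dots$ be an orthonormal basis, $\phi:=\pi/20$ and $q:=\sin\phi$. Define
$$u_n:=\cos\phi\sum_{t\ge n}q^{t-n}h_t,\qquad\mathcal D:=\{g:\ \|g\|=1,\ |\langle g,u_n\rangle|\le\cos\phi\text{ for all }n\}.$$
The $u_n$ are unit vectors, and all $h_t$ belong to $\mathcal D$. For $f=u_0$ the OGA may select $h_0,h_1,\dots$, and then $f_n=q^nu_n$.

The lines through the origin that miss $\mathcal D$ form cones of half-angle $\phi$ about the $u_n$. Since $|\langle u_n,u_{n'}\rangle|\le\sin\phi$ for $n\ne n'$, lines from different cones make an angle of at least $\pi/2-3\phi>\pi/3$. Hence a plane contains lines from at most two cones.

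The lines in a plane form a circle of length $\pi$. The excluded lines and their perpendiculars have total measure at most $8\phi<\pi$. So every plane has an orthonormal basis in $\mathcal D$, and $\Sigma_2=H$.

Take an orthonormal basis of any subspace of finite dimension at least two. Correcting successively its pairs with indices $(1,2),(2,3),\dots$, we obtain an orthonormal basis contained in $\mathcal D$. Thus Definition 1 holds with $\lambda=1$. $\square$
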